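# Local asymptotic minimax risk bounds and their attainment in locally asymptotically quadratic experiments under asymmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local asymptotic minimax bound under asymmetric loss, and the expansion of the estimators that attain it, are extended from mixed normal to locally asymptotically quadratic experiments with a scalar parameter. The tail condition used for the expansion is shown to be sharp. The exact order of the remainder on bounded neighbourhoods and the best universal bound for vector parameters are also obtained.

## 1. Introduction

A local asymptotic minimax theorem answers two questions: (i) how small the maximum risk near a parameter point can be, and (ii) what an estimator must look like if it reaches that level. Hájek [9] answered both for locally asymptotically normal (LAN) families with a scalar parameter. Jeganathan [10] studied locally asymptotically mixed normal (LAMN) families, where the limiting information is random but its law does not depend on the local parameter; see also Le Cam and Yang [11].

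At a unit root, or under sequential sampling, the law of the information does depend on the local parameter, and the family is only locally asymptotically quadratic (LAQ). Greenwood and Wefelmeyer [7] showed that the classical bound remains valid when the error is normed by the observed information, but that the usual centred estimators fail to attain it at critical points. Gushchin [8] proved that centred estimators are asymptotically admissible for quadratic loss with a specially chosen random norming. Sequential bounds were given by Efroimovich [6] under LAN and by Basu and Bhattacharya [1] under LAQ.

These results concern symmetric losses. A standard asymmetric loss is the LINEX loss (see Zellner [16]),

$$l(x)=e^{\alpha x}-\alpha x-1,\qquad \alpha\ne0. \tag{1.1}$$

Takagi [14] treated both questions for asymmetric losses under LAN. Bhattacharya and Basu [2] treated them under LAMN, assuming among other things that the limiting information $W$ satisfies $EW^{-1/2}<\infty$. They left the LAQ and sequential cases open.

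Here we remove mixed normality from both parts of their theorem. The lower bound needs no condition on the tail of $W$. For bounded losses, the expansion of attaining estimators needs only $P(W<t)=o(t^{1/2})$ as $t\to0$, at the single parameter point under study, and $o$ cannot be replaced by $O$. As a consequence, the local minimax risk at a unit root is strictly larger than the classical bound. We also show that the worst remainder over local neighbourhoods of radius $b$ has order $(\log b/b)^2$, and that for vector parameters only a one-dimensional bound survives in general.

The expansion is proved by the limiting Bayes method of Blyth [4]. Brown [5] and Perng [13] showed the role of an additional moment in such problems when the model is translation invariant. LAQ limits need not be invariant, and we use double exponential priors instead. An exponential prior shifts a normal likelihood without changing its variance, so the whole error comes from the corner of the prior at the origin.

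Section 2 gives the setting and assumptions. Section 3 proves the main theorem and its complements. Section 4 mentions questions that remain.

## 2. Preliminaries

Let $\{P_{\theta,n}:\theta\in\Theta\}$ be a sequence of experiments, with $\Theta\subset\mathbb R$ open. The data may have been collected up to a stopping time. Fix $\theta_0\in\Theta$ and nonzero constants $\delta_n\to0$, and write $P_{n,h}=P_{\theta_0+\delta_nh,n}$. The sequence is LAQ at $\theta_0$ if there are statistics $Z_n$ and $W_n>0$ such that, for every $h$,

$$\log\frac{dP_{n,h}}{dP_{n,0}}-hZ_n+\tfrac12h^2W_n\to0\quad\text{in }P_{n,0}\text{-probability}, \tag{2.1}$$

and, under $P_{n,0}$,

$$(Z_n,W_n)\Rightarrow(Z,W),\qquad W>0\ \text{a.s.},\qquad EL_h=1,\quad\text{where }L_h=e^{hZ-h^2W/2}. \tag{2.2}$$

Let $Q_0$ be the limiting probability and $dQ_h=L_h\,dQ_0$. The corresponding expectations are $E_h$, with $E=E_0$. Put $\sigma=W^{-1/2}$ and $S=\sigma Z$. The LAMN case is the one where $S$ is standard normal and independent of $W$. Throughout, $G$ is a standard normal variable, $\phi$ is its density, and $C$ is a constant that may change from line to line.

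**Example 2.1** (Autoregression with a unit root). Let $X_j=\theta X_{j-1}+\epsilon_j$, with $X_0=0$ and independent $N(0,1)$ errors. At $\theta_0=1$, (2.1) and (2.2) hold with $\delta_n=1/n$ and

$$Z=\int_0^1X(t)\,dX(t),\qquad W=\int_0^1X(t)^2\,dt.$$

Under $Q_h$, the process $X(t)$ is an Ornstein–Uhlenbeck process started at zero, with drift $hX(t)$ and unit diffusion coefficient. Since $Ee^{-sW}=(\cosh\sqrt{2s})^{-1/2}$, both $W$ and $1/W$ have all moments under $Q_0$. By Brownian scaling and the ergodic theorem, $|h|W\to1/2$ in $Q_h$-probability as $h\to-\infty$.

**Example 2.2** (Two-stage sampling). Let $\sigma_1\ge\sigma_2>0$. Consider a Brownian motion with drift $h$, and let $Y_i$ be its value at time $\sigma_i^{-2}$ divided by that time. Then $Y_i\sim N(h,\sigma_i^2)$, and $Y_1-Y_2\sim N(0,\sigma_1^2-\sigma_2^2)$ is independent of $Y_2$.

Stop at the first of the two times with a probability depending on $Y_1$, and otherwise stop at the second. The likelihood ratio is exactly $L_h$, where $W$ is the stopping time and $Z/W$ is the last $Y_i$ observed. This remains true if the design is first chosen at random. Putting $P_{n,h}=Q_h$ gives an LAQ sequence.

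For a possibly randomized estimator $T_n$, let

$$\xi_n=\delta_n^{-1}(T_n-\theta_0),\qquad R_n(h)=E_{n,h}\,l\big(a(W_n)(\xi_n-h)\big),$$

where $a$ is a given positive continuous function. We speak of *fixed norming* if $a\equiv1$, as in [2], and of *random norming* if $a(w)=\sqrt w$, as in [7]. Define

$$H(w,x)=E\,l\big(a(w)(x+w^{-1/2}G)\big),\qquad r(w)=\inf_xH(w,x),\qquad B(h)=E_h\,r(W). \tag{2.3}$$

Let $H_k,r_k,B_k$ be the same quantities for the loss $\min(l,k)$. Under LAMN, $B$ is the constant $Er(W)$. Under random norming, $r$ and $B$ both equal

$$\rho=\inf_xE\,l(x+G).$$

For a finite function $A$ on $\mathbb R$, put

$$\mathcal R(A)=\lim_{b\to\infty}\liminf_{n\to\infty}\inf_{T_n}\sup_{|h|\le b}\{R_n(h)-A(h)\}.$$

Thus $\mathcal R(0)$ is the local asymptotic minimax risk. Finally, with $\bar l(x)=\max\{l(x),l(-x)\}$, let

$$M=\sup_{y\ge0}e^{-y^2/4}\,\bar l\big(2a(W)\sigma(|S|+1+y)\big).$$

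Taking $x=0$ in (2.3) gives $r(W)\le M\,Ee^{G^2/4}=\sqrt2M$. We use the following assumptions.

- **A1** $l\ge0$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and $\int l(x)e^{-cx^2}dx<\infty$ for all $c>0$.
- **A2** $l$ is not almost everywhere constant, and $H(w,\cdot)$ attains its infimum on $\mathbb R$ for every $w$.
- **A3** $EM<\infty$ and $E[M;W<t]=o(t^{1/2})$ as $t\to0$.
- **A4** $B$ is finite and $\int e^{-\lambda|h|}B(h)\,dh<\infty$ for all $\lambda>0$.

Three comments on these assumptions will be useful.

1. If $l$ is bounded, A4 is automatic and A3 follows from
$$Q_0(W<t)=o(t^{1/2}), \tag{2.4}$$
which is weaker than $EW^{-1/2}<\infty$. For any loss, $E[M(1+\sigma)]<\infty$ implies A3.

2. A4 is automatic under random norming, and follows from A3 under LAMN.

3. In the setting of [2], the assumptions made there imply A1–A4. Only A3 needs checking. The function $J(s)=\int l(sy)e^{-y^2/32}dy$ is nondecreasing, and $\bar l(sx)\le J(s)e^{(x+1)^2/32}$ for $x\ge0$. Hence $M\le J(\sigma)e^{(2|S|+3)^2/16}$, and $E(M\mid W)\le CJ(\sigma)$. The third assumption of [2] gives $E[\sigma J(\sigma^2)]<\infty$, so $E[M(1+\sigma)]<\infty$.

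In proving lower bounds and necessary conditions we may replace $l$ by its lower semicontinuous version. This lowers $l$ at countably many points at most and leaves $H$ unchanged. We extend $l$ to $\pm\infty$ by its limits.

A *limit estimator* is a $[-\infty,\infty]$-valued variable $\xi$ defined jointly with $(Z,W)$, where $dQ_h=L_h\,dQ_0$ on the enlarged space. Its risk is $R(h)=E_h\,l(a(W)(\xi-h))$.

## 3. Main result

We begin with three preparatory lemmas. The fourth lemma contains the principal estimate.

**Lemma 3.1.** *Under A1, $r_k(w)\uparrow r(w)$. If A2 also holds, $H(w,\cdot)$ has a unique minimizer $\beta(w)$ on $[-\infty,\infty]$. This minimizer is finite and continuous in $w$, and $\partial_x^2H(w,\beta(w))>0$.*

*Proof.* By A1, $H$ is jointly continuous and $H(w,x)\to l(\pm\infty)$ as $x\to\pm\infty$. The functions $H_k(w,\cdot)$ are continuous on the compact set $[-\infty,\infty]$ and increase to $H(w,\cdot)$. Their minima therefore increase to its minimum.

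Fix $w$, and put $f(y)=l(a(w)w^{-1/2}y)$ and $F(u)=Ef(u+G)$. Integration by parts gives

$$e^{u^2/2}F'(u)=\int e^{uy}\phi(y)\,df(y).$$

The measure $y\,df(y)$ is nonnegative. If it vanished, $F$ would be constant or strictly monotone, contrary to A2. So the right side has a strictly positive derivative in $u$. Thus $F$ decreases strictly up to its minimizer and increases strictly afterwards, and $F''>0$ at the minimizer.

For $\epsilon>0$ and $w'$ near $w$, we have $H(w',\beta(w))<H(w',\beta(w)\pm\epsilon)$. Hence $|\beta(w')-\beta(w)|<\epsilon$. □

The displayed formula also shows that, given A1, A2 holds whenever $l$ is nonconstant on each open half-line. Under A1 and A2 we write

$$\hat\xi=Z/W+\beta(W),$$

and denote the risk of this estimator by $\hat R$.

**Lemma 3.2.** *Assume A1. Every subsequence has a further subsequence along which $(Z_n,W_n,\xi_n)\Rightarrow(Z,W,\xi)$ under $P_{n,0}$, where $\xi$ is a limit estimator and $R(h)\le\liminf R_n(h)$ for all $h$. If $\mathcal R(A)<\infty$, some limit estimator satisfies $R\le A+\mathcal R(A)$.*

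*Proof.* The triples are tight in $\mathbb R\times(0,\infty)\times[-\infty,\infty]$. We use Le Cam's third lemma [15, Lemma 6.4 and Theorem 6.6]: if $(X_n,dP_n'/dP_n)\Rightarrow(X,L)$ under $P_n$ and $EL=1$, then under $P_n'$ the law of $X_n$ converges to $E[L;X\in\cdot\,]$. Thus, along a convergent subsequence, the triples converge under each $P_{n,h}$ to their law under $Q_h$. Lower semicontinuity gives the risk inequality.

For the last assertion, choose $n_j\uparrow\infty$ and estimators with $\sup_{|h|\le j}\{R_{n_j}(h)-A(h)\}\le\mathcal R(A)+1/j$, and apply the first assertion. □

In the next lemma the parameter may lie in $\mathbb R^d$. In that case $L_h=\exp(h'Z-h'Wh/2)$, the matrix $W$ is positive definite, and $\|W\|$ is its largest eigenvalue.

**Lemma 3.3.** *Let $h$ have the prior $N(0,\tau^{-1}I)$, and let the data have law $Q_h$ given $h$. Then $\|W\|/\tau\to\infty$ in probability as $\tau\to0$.*

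*Proof.* Since $L_h^2=L_{2h}e^{h'Wh}$, the Cauchy–Schwarz inequality gives, for each $K>0$,

$$Q_h(\|W\|\le K\tau)^2\le e^{K\tau|h|^2}Q_0(\|W\|\le K\tau).$$

For $h=g/\sqrt\tau$ with $g$ fixed, the right side tends to zero. Integrate $Q_h(\|W\|\le K\tau)$ over $g\sim N(0,I)$ and use bounded convergence. □

We return to a scalar parameter. For a limit estimator $\xi$ and $\lambda\ge0$, define

$$I_\lambda=\int e^{-\lambda|h|}\big\{l(a(W)(\xi-h))-r(W)\big\}L_h\,dh. \tag{3.1}$$

Put $\kappa=\lambda\sigma$, $t=|S|-\kappa$, and

$$e_\lambda=\begin{cases}M\sigma\sqrt\kappa,&\kappa\le1,\\ M\sigma/(1+|t|),&\kappa>1.\end{cases}$$

**Lemma 3.4.** *Assume A1. There is an absolute constant $C$ such that, for every $\xi$ and $\lambda>0$:*

(i) *$I_\lambda\ge-Ce_\lambda$;*

(ii) *if $l\le k$, then $I_\lambda\ge-Ck\lambda\sigma^2$.*

*Under A3 there is a sequence $\lambda_j\downarrow0$ with $Ee_{\lambda_j}\to0$.*

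*Proof.* Fix the values of $Z,W,\xi$. Reflecting $h$, $\xi$ and the loss if necessary, suppose that $S\ge0$. Write $f(y)=l(a(W)\sigma y)$, $\bar f(y)=\bar l(a(W)\sigma y)$, $x=\xi/\sigma$ and $r=r(W)$. Let $E_G$ denote expectation over $G$ alone, so that $r=\inf_uE_Gf(u+G)$. Then

$$I_\lambda=\sigma\int\{f(x-y)-r\}g(y)\,dy,\qquad g(y)=e^{-\kappa|y|+Sy-y^2/2}.$$

First suppose that $\kappa>1$ and $t\le0$. Then $g(y)\le e^{-|t||y|-y^2/2}$, so $I_\lambda\ge-C\sigma r/(1+|t|)$. This proves (i) and (ii) in that case.

In all remaining cases, $t\ge-1$ and $|t|\le S+1$. Put $g_0(y)=e^{ty-y^2/2}$. Then $g_0\ge g$, with equality for $y\ge0$, and $\int g_0=1/\phi(t)$. Moreover,

$$D:=\int(g_0-g)=\int_0^\infty e^{-ty-y^2/2}(1-e^{-2\kappa y})\,dy\le C\min\Big\{\kappa,\frac1{1+|t|}\Big\}. \tag{3.2}$$

Since $g_0$ is proportional to a normal density with variance one, $\int\{f(x-y)-r\}g_0(y)\,dy\ge0$. If $l\le k$, it follows that $I_\lambda\ge-\sigma kD$, which proves (ii).

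For (i) we truncate. Let $q\ge0$, $c=|t|+q$, and $[y]_c=\max\{-c,\min(y,c)\}$. The function $f_c(y)=f([y]_{2c})$ satisfies

$$f_c\le f,\qquad f_c\le\bar f(2c)\le Me^{q^2/4}.$$

For $|y|\le c$ and any $u\in[-\infty,\infty]$, we have $f_c(u+y)\ge f([u]_c+y)$. Indeed, there is equality if $|u|\le c$. If $u>c$, then $[u+y]_{2c}\ge c+y\ge0$, and the case $u<-c$ is symmetric. For $|y|>c$, we have $f([u]_c+y)\le\bar f(2|y|)$. Consequently,

$$E_Gf_c(u+G)\ge E_Gf([u]_c+G)-E_G[\bar f(2|G|);|G|>c].$$

By the definition of $M$,

$$\frac{E_G[\bar f(2|G|);|G|>c]}{\phi(t)}=2\int_q^\infty\bar f(2|t|+2y)e^{-|t|y-y^2/2}dy\le\frac{CMe^{-q^2/4}}{1+|t|}.$$

In the formula for $I_\lambda$, replace first $f$ by $f_c$ and then $g$ by $g_0$. This gives

$$\frac{I_\lambda}{\sigma}\ge\frac{E_Gf([x-t]_c+G)-r}{\phi(t)}-\frac{CMe^{-q^2/4}}{1+|t|}-Me^{q^2/4}D.$$

Choose $q=\sqrt{2\log(1/\kappa)}$ if $\kappa\le1$, and $q=0$ otherwise. By (3.2),

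$$I_\lambda\ge\frac{\sigma}{\phi(t)}\big\{E_Gf([x-t]_c+G)-r\big\}-Ce_\lambda. \tag{3.3}$$

The expression in braces is nonnegative, so (i) follows.

For the last assertion, let $\psi(u)=\min(u^{3/2},u^{1/2})$. We claim that

$$\frac1\epsilon\int_\epsilon^{2\epsilon}e_\lambda\,d\lambda\le\frac{2M}{\epsilon}\psi(\epsilon\sigma). \tag{3.4}$$

If $\epsilon\sigma\le1$, use the bound $e_\lambda\le M\sigma\sqrt\kappa$, which holds for all $\kappa$. If $\epsilon\sigma>1$, integration in $\kappa$ bounds the left side by $2M\epsilon^{-1}\log(1+\epsilon\sigma)$, and $\log(1+u)\le\sqrt u$.

By A3, $m(v)=vE[M;\sigma>v]$ is bounded and tends to zero as $v\to\infty$. Since $\psi'(u)/u$ is integrable on $(0,\infty)$,

$$\frac1\epsilon E[M\psi(\epsilon\sigma)]=\int_0^\infty\frac{\psi'(u)}u\,m(u/\epsilon)\,du\to0\qquad(\epsilon\to0).$$

Together with (3.4), this gives the required sequence. □

**Theorem 3.1.** *Let the experiments be LAQ at $\theta_0$, with a scalar parameter.*

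(a) *Under A1, $\mathcal R(B_k)\ge0$ for every $k$. In particular, $\mathcal R(0)\ge\rho$ under random norming, and $\mathcal R(0)\ge Er(W)$ under LAMN, whether or not $Er(W)$ is finite.*

(b) *Under A1–A4, $\mathcal R(B)\ge0$, and the inequality is strict unless $\hat R(h)=B(h)$ for almost every $h$.*

(c) *Under A1–A4, suppose that $T_n$ attains the bound in the sense that*

$$\limsup_{n\to\infty}R_n(h)\le B(h)\quad\text{for every }h. \tag{3.5}$$

*Then $\hat R=B$ almost everywhere, and*

$$\delta_n^{-1}(T_n-\theta_0)-\frac{Z_n}{W_n}-\beta(W_n)\to0\quad\text{in }P_{n,0}\text{-probability}. \tag{3.6}$$

*Proof.* For (a), take any limit estimator and the prior $\pi_\tau=N(0,\tau^{-1})$. The posterior is normal with variance $(W+\tau)^{-1}$. Let $d_\tau$ be its total variation distance from the normal law with the same mean and variance $W^{-1}$. The posterior expected loss is at least $r_k(W)-kd_\tau$. Now $d_\tau$ is a bounded function of $\tau/W$ that tends to zero with its argument. Lemma 3.3 therefore yields

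$$\liminf_{\tau\to0}\int(R-B_k)\,d\pi_\tau\ge0.$$

By Lemma 3.2, $\mathcal R(B_k)\ge0$. In the two special cases $B_k$ is constant, and we let $k\to\infty$ using Lemma 3.1.

Now assume A1–A4, and let $\xi$ be a limit estimator with $R\le B$. By A4 and Fubini's theorem,

$$EI_\lambda=\int e^{-\lambda|h|}\{R(h)-B(h)\}\,dh\qquad(\lambda>0). \tag{3.7}$$

Monotone convergence, applied separately to the two terms in (3.1), shows that as $\lambda\downarrow0$,

$$I_\lambda\to I_0=\frac{\sigma}{\phi(S)}\{H(W,\xi-Z/W)-r(W)\}\ge0.$$

By Lemma 3.4, $I_{\lambda_j}+Ce_{\lambda_j}\ge0$ and $Ee_{\lambda_j}\to0$. Fatou's lemma gives

$$0\le EI_0\le\liminf_jEI_{\lambda_j}=\int\{R(h)-B(h)\}\,dh\le0.$$

Hence $R=B$ almost everywhere and, by Lemma 3.1, $\xi=\hat\xi$ almost surely.

If $\mathcal R(B)\le0$, Lemma 3.2 supplies a limit estimator with $R\le B+\mathcal R(B)$. The conclusion just reached forces $\mathcal R(B)=0$ and $\hat R=B$ almost everywhere. This proves (b).

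Under (3.5), every subsequential limit in Lemma 3.2 has $R\le B$. Thus $\xi=\hat\xi$ and $\hat R=B$ almost everywhere. Since $\beta$ is continuous, every subsequence of the left side of (3.6) has a further subsequence converging in law to zero. This proves (c). □

For LAMN experiments and fixed norming, (a) and (c) give the two assertions of Theorem 3.1 of [2]. The normalization varies between the formulas printed there. We read the bound as in their Lemma 3.1, so that $\beta(w)=w^{-1/2}\beta_0(w)$ in their notation, and (3.6) is the corresponding form of the expansion.

The next three theorems show how far Theorem 3.1 can be taken. They use random norming, for which $\beta(w)=\beta_*w^{-1/2}$ with a constant $\beta_*$. Put $\tilde l(y)=l(\beta_*+y)-\rho$. Differentiating $El(x+G)$ at $\beta_*$ and using Lemma 3.1, we get

$$E\tilde l(G)=0,\qquad E[G\tilde l(G)]=0,\qquad \nu:=E[G^2\tilde l(G)]>0. \tag{3.8}$$

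**Theorem 3.2.** *Let $l$ be bounded and satisfy A1 and A2, with random norming. Let $\mu$ be any law on $(0,\infty)$ for which $\mu((0,t))/\sqrt t$ stays between two positive constants as $t\to0$. There is an LAQ sequence with $W\sim\mu$ under $Q_0$, and there are estimators with $R_n(h)<\rho$ for all $n$ and $h$, for which (3.6) fails. Thus $o$ cannot be replaced by $O$ in (2.4) or A3.*

*Proof.* Choose a nonincreasing function $s$ on $(0,1)$ such that $s^{-2}$ has law $\mu$ under Lebesgue measure. Then $c_1\le us(u)\le c_2$ on $(0,1/2]$, for some positive constants $c_1,c_2$.

In Example 2.2, draw $U$ uniformly from $(0,1/2)$ and take $\sigma_1=s(U)$ and $\sigma_2=s(1-U)$. Stop at the first stage with probability

$$\tfrac12+\operatorname{Re}\big\{\zeta\,(e^{i\omega Y_1}-e^{-\omega^2\sigma_1^2/2})\big\},\qquad\omega=\epsilon U.$$

Here $\epsilon>0$ and the complex number $\zeta=\zeta(U)$, with $|\zeta|\le1/4$, will be chosen below. Under $Q_0$, the probability of stopping given $U$ is $1/2$. Hence $W\sim\mu$.

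Let $\chi(y)=E[e^{iyG}\tilde l(G)]$. Since $E\tilde l(G)=0$ and $Y_1-Y_2$ is independent of $Y_2$, the conditional risk of $\hat\xi$ given $U$ is

$$\rho+\operatorname{Re}\{\zeta\Gamma e^{i\omega h}\},\qquad\Gamma=\chi(\omega\sigma_1)-e^{-\omega^2(\sigma_1^2-\sigma_2^2)/2}\chi(\omega\sigma_2).$$

By (3.8), $\chi(y)\sim-\nu y^2/2$ as $y\to0$. So we can fix $\epsilon,\gamma>0$ such that $|\chi|\ge2\gamma$ on $[\epsilon c_1,\epsilon c_2]$. Since $\sigma_2\le s(1/2)$, there is $u_0\in(0,1/2)$ such that $|\Gamma|\ge\gamma$ for $U\le u_0$. Take

$$\zeta=-\frac{\gamma}{4\Gamma}\Big(1-\frac U{u_0}\Big)^2\quad\text{for }U\le u_0,$$

and $\zeta=0$ otherwise. With $y=\epsilon u_0h$, we obtain

$$\hat R(h)-\rho=-\frac{\gamma u_0}2\int_0^1(1-u)^2\cos(yu)\,du=-\gamma u_0\frac{y-\sin y}{y^3}\le-\frac{c_3}{1+h^2}$$

for some $c_3>0$.

For $0<\eta<1/4$, let $F_\eta=\{1/4<U<1/4+\eta,\ |Z/W|\le1\}$. For these values of $U$, both $Y_1$ and $Y_2$ have variance at most $s(1/4)^2$. Hence $Q_h(F_\eta)\le C\eta/(1+h^2)$, while $Q_0(F_\eta)>0$. Since $l$ is bounded, the estimator $\hat\xi+1_{F_\eta}$ has risk below $\rho$ everywhere when $\eta$ is small. It violates (3.6). □

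For a normal mean restricted to $[-b,b]$ and quadratic loss, the minimax risk falls short of its limit by an amount of order $b^{-2}$ (Bickel [3], Levit [12]). Over LAQ experiments the order is different.

**Theorem 3.3.** *Let $l$ be bounded and satisfy A1 and A2, with random norming. Let $\Delta(b)$ be the supremum of*

$$\rho-\liminf_{n\to\infty}\sup_{|h|\le b}R_n(h)$$

*over all LAQ sequences with $EW^{-1}\le1$ and all estimators. There is a constant $C$, depending only on $l$, such that for all large $b$,*

$$C^{-1}\Big(\frac{\log b}b\Big)^2\le\Delta(b)\le C\Big(\frac{\log b}b\Big)^2.$$

*Proof.* Suppose that $l\le k$. Then (3.7) holds for every limit estimator. Multiplying it by $\lambda/2$ and using Lemma 3.4(ii) gives

$$(1-e^{-\lambda b})\sup_{|h|\le b}\{R(h)-\rho\}+ke^{-\lambda b}\ge-Ck\lambda^2.$$

Take $\lambda=2\log b/b$ and apply Lemma 3.2. This proves the upper bound.

For the lower bound, let $j$ be a smooth even probability density with compact support. Let $p$ be the convolution of $j$ with $(2e^y-1)1_{\{y>0\}}$. Then $0\le p(y)\le Ce^y$, and

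$$q(y):=p''(y)-2p'(y)+p(y)=j'(y)-\int_{-\infty}^yj(u)\,du.$$

In particular, $q$ and $q'$ are bounded, and $q(y)+q(-y)=-1$.

In Example 2.2 take $\sigma_1^2=b$. Put $\lambda=\log b/(4b)$ and $\kappa=\lambda\sigma_1$, so that $\kappa\to0$ as $b\to\infty$. If $|Y_1|\le2b$, then for each choice of sign, stop with probability $\eta b^{-1}p(\pm\lambda Y_1)$ and report $Y_1+\sigma_1(\beta_*\mp\kappa)$. In all other cases continue, and report $Y_2+\sigma_2\beta_*$.

The stopping probabilities are $O(b^{-1/2})$, so the rule is well defined for large $b$. Also

$$EW^{-1}\le2\eta\,Ep(\kappa G)+\sigma_2^2\le1$$

if $\eta$ is a small fixed constant and $\sigma_2^2\le1/2$.

We compute $R(h)-\rho$ uniformly for $|h|\le b$. Dropping the restriction $|Y_1|\le2b$ changes the first-stage contributions by $O(e^{-b/4})$. Put $v(y)=e^{-y}p(y)$. After a shift of the normal variable, the contribution of the upper sign becomes

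$$\frac\eta bE[p(\lambda h+\kappa G)\tilde l(G-\kappa)]=\frac\eta be^{\lambda h+\kappa^2/2}E[v(\lambda h+\kappa^2+\kappa G)\tilde l(G)].$$

Now $v''(y)=e^{-y}q(y)$ and $|v'''(y)|\le Ce^{-y}$. By Taylor's formula and (3.8), this contribution equals

$$\tfrac12\eta\lambda^2\{\nu q(\lambda h)+O(\kappa)\}.$$

The lower sign gives the same expression with $q(-\lambda h)$. The two add up to $-\frac12\eta\lambda^2\{\nu+O(\kappa)\}$.

Finally, as $\sigma_2\to0$ with $b$ fixed, the joint law of the two standardized errors $(Y_i-h)/\sigma_i$ converges in total variation to that of two independent standard normals. Since $E\tilde l(G)=0$, the second-stage contribution tends to zero uniformly in $h$. For large $b$ and sufficiently small $\sigma_2$, we therefore have $\sup_{|h|\le b}R(h)\le\rho-\eta\nu\lambda^2/4$. □

**Theorem 3.4.** *Let the parameter lie in $\mathbb R^d$, $d\ge2$, and let $R_n(h)=E_{n,h}\,l(W_n^{1/2}(\xi_n-h))$. Suppose that $l\ge0$ is continuous and $l(x)\to\sup l<\infty$ as $|x|\to\infty$. Then the infimum of $\mathcal R(0)$ over all LAQ sequences is*

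$$\rho_1=\inf_{x\in\mathbb R^d,\ |u|=1}E\,l(x+Gu),$$

*where $G$ is a scalar standard normal variable.*

*Proof.* Lemma 3.2 remains valid with the one-point compactification of $\mathbb R^d$. Under the prior of Lemma 3.3, the posterior law of $W^{1/2}h$ is normal with covariance $W(W+\tau I)^{-1}$. It is therefore the law of $sGu$ plus an independent vector, where $u$ is a unit eigenvector for $\|W\|$ and $s^2=\|W\|/(\|W\|+\tau)$.

Conditioning on that independent vector shows that the posterior risk is at least $\inf_{x,|u|=1}El(x+sGu)$. By Lemma 3.3, $s\to1$ in probability. Since $l$ is bounded and uniformly continuous, $\mathcal R(0)\ge\rho_1$.

Conversely, fix $x$ and a unit vector $u$. Draw $U$ uniformly from a small spherical cap around $u$, and observe $Y=U'h+G$. Put $\Pi=I-UU'$ and $\gamma=K(1+|Y|)$. Then observe $Y^*=\Pi h+\gamma\Pi N$, with $N\sim N(0,I)$ independent of $(U,G)$. The likelihood ratio is $L_h$, with

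$$Z=YU+\gamma^{-2}Y^*,\qquad W=UU'+\gamma^{-2}\Pi.$$

The estimator $\xi=YU+W^{-1/2}x$ satisfies

$$W^{1/2}(\xi-h)=x+GU-\gamma^{-1}\Pi h.$$

Since $|U'h|\le(1+|Y|)(1+|G|)$, for $h\neq0$ we have

$$\gamma^{-1}|\Pi h|\le\frac{(1+|G|)\,|h|}{K\,|U'h|}.$$

The vector $U$ has a bounded density on the sphere, so the right side tends to zero in probability as $K\to\infty$, uniformly in $h$. Thus $\sup_hR(h)\to El(x+GU)$. Shrink the cap to $u$ and take the infimum over $x$ and $u$. □

For $l(x)=\min(|x|^2,k)$ we have $\rho_1\le1$, whereas the $d$-dimensional normal bound tends to $d$ as $k\to\infty$. So the restriction to a scalar parameter in Theorem 3.1 is necessary.

**Example 3.1** (The bound is strict at a unit root). Consider Example 2.1 with random norming. Let $l$ satisfy A1, A2 and $l(x)\le Ce^{C|x|}$. This includes the LINEX, asymmetric linear and quadratic losses. We show that

$$\mathcal R(0)>\rho. \tag{3.9}$$

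First we check A3. The growth condition gives $M\le Ce^{S^2/8}$. Integrating $EL_h=1$ against $N(0,\tau^{-1})$ gives

$$E\Big[\Big(\frac{\tau}{\tau+W}\Big)^{1/2}\exp\frac{Z^2}{2(\tau+W)}\Big]=1.$$

For $F_\tau=\{\tau\le W<2\tau\}$, this implies $E[e^{S^2/4};F_\tau]\le\sqrt3$. By Cauchy–Schwarz, $E[M;F_\tau]\le CQ_0(F_\tau)^{1/2}$. Summing over $\tau=2^i$, $i\in\mathbb Z$, and using the moments of $W$ and $1/W$, we get $E[M(1+\sigma)]<\infty$.

Suppose that (3.9) fails. By Theorem 3.1(b), $\hat R=\rho$ almost everywhere, so $EI_\lambda=0$ for $\xi=\hat\xi$. In (3.3), when $S\ge0$, we now have $f=l$ and $x-t=\beta_*+\kappa$. When $S<0$, the reflection leads to $El(\beta_*-\kappa+G)$ in place of $El(\beta_*+\kappa+G)$.

Since $c\ge\sqrt{2\log(1/\kappa)}$, there is a constant $\kappa_0\in(0,1]$ such that, for $\kappa\le\kappa_0$, the truncation in (3.3) has no effect and the expression in braces is at least $\nu\kappa^2/4$. Also $\sigma/\phi(t)\ge\int e^{-\lambda|h|}L_h\,dh$, because $g_0\ge g$. Using Lemma 3.4(i) for $\kappa>\kappa_0$ and taking expectations, we obtain

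$$CEe_\lambda\ge\frac\nu4\int e^{-\lambda|h|}E_h[\kappa^2;\kappa\le\kappa_0]\,dh.$$

By Example 2.1, $Q_h(\lambda\le\kappa^2\le6\lambda)\to1$ as $\lambda\to0$, uniformly for $-2/\lambda\le h\le-1/\lambda$. The integral therefore has lower limit at least $e^{-2}$. This contradicts $Ee_{\lambda_j}\to0$ and proves (3.9).

**Example 3.2** (Sequential estimation). Use fixed norming and assume A1. Suppose that the stopped experiments are LAQ and satisfy the information budget $E_hW\le w_0$ for all $h$. Then

$$\mathcal R(0)\ge\sup_{c>0}\inf_{w>0}\{r(w)+c(w-w_0)\}. \tag{3.10}$$

Indeed, Theorem 3.1(a) gives $\mathcal R(0)\ge\inf_hB_k(h)\ge\inf_w\{r_k(w)+c(w-w_0)\}$. Approximate minimizers $w_k$ are bounded, so along a subsequence they converge to some $w_*\ge0$. Each $r_k$ is nonincreasing, since lowering $w$ adds independent noise. Hence, along this subsequence, $\liminf_k r_k(w_k)\ge r(w)$ for every $w>w_*$. Letting $w\downarrow w_*$ proves (3.10).

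For the LINEX loss (1.1), $\beta(w)=-\alpha/(2w)$ and $r(w)=\alpha^2/(2w)$. The bound (3.10) is then $\alpha^2/(2w_0)$, which is the risk of $\hat\xi$ when $W\equiv w_0$.

## 4. Concluding remarks

For a scalar parameter, mixed normality is needed neither for the lower bound nor for the form of the estimators that attain it. Its role is to guarantee the identity $\hat R=B$. When that identity fails on a set of positive measure, as it does at a unit root, the bound is strict under A1–A4.

Two questions remain: (1) to find the value of $\mathcal R(0)$ in Example 3.1, and (2) to determine whether $(b/\log b)^2\Delta(b)$ converges in Theorem 3.3 and, if so, how its limit depends on the loss.
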